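# A SHORT PROOF OF THE OPTIMALITY OF THE RANDOMIZED μc RULE

Claude

*Autonomous unpublished manuscript*

## RESUME

Un serveur est partagé, en temps discret, entre $K+1$ classes de clients à temps de service géométriques. Nain et Ross ont montré qu'un tirage au sort entre deux règles de priorité minimise un coût moyen linéaire, sous une contrainte réalisable sur le nombre moyen de clients d'une classe. Nous en donnons une preuve courte et autonome, pour des arrivées i.i.d. de moyennes finies et une charge strictement inférieure à un.

## ABSTRACT

A server is shared in discrete time by $K+1$ customer classes with geometric service requirements. Nain and Ross showed that tossing a fixed coin between two priority rules minimizes a linear average cost, subject to a feasible bound on the average line length of one class. We give a short, self-contained proof of their theorem, for i.i.d. arrival vectors with finite means and traffic intensity less than one. The difficult step of the original proof, the continuity of the average line length in the bias of the coin, turns out to be unnecessary. It suffices that the average costs are suprema of polynomials in the bias, and this follows from a monotone coupling.

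## KEYWORDS

Priority Queue; Constrained Control; μc Rule; Monotone Coupling; Lower Semicontinuity.

## I. INTRODUCTION

Customers of classes $0,1,\ldots,K$, with $K\ge1$, wait for one server in a queue of unlimited capacity. Time is divided into slots $t=1,2,\ldots$. During slot $t$ there arrive $A_k(t)$ customers of class $k$, who can be served from slot $t+1$ on. The vectors $A(t)=(A_0(t),\ldots,A_K(t))$ are i.i.d. Their coordinates may be dependent and have finite means $\lambda_k$. A class-$k$ customer requires a geometric number of slots of service, with parameter $\mu_k\in(0,1]$, independently of the arrivals and of the other customers. At most one customer is served in a slot, and service may be interrupted between slots. Throughout,

$$\rho:=\sum_{k=0}^K\lambda_k/\mu_k<1 .$$

A policy $u$ chooses the class to be served, or idles, using the observed past and independent random draws. Let $N(t)=(N_0(t),\ldots,N_K(t))$ be the vector of line lengths at the start of slot $t$. Write $E_{u,n}$ for expectation under $u$ when $N(1)=n\in\mathbf N^{K+1}$. Given costs $c_1,\ldots,c_K\ge0$, put

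$$C_n^t(u):=\frac1t\sum_{s=1}^t\sum_{k=1}^Kc_kE_{u,n}[N_k(s)],\qquad C_n(u):=\limsup_t C_n^t(u),\tag{1.1}$$

$$V_n^t(u):=\frac1t\sum_{s=1}^tE_{u,n}[N_0(s)],\qquad V_n(u):=\limsup_t V_n^t(u).\tag{1.2}$$

Fix a real number $\alpha$. A policy $u$ is *feasible* if $V_n(u)\le\alpha$ for every $n$. It is *constrained optimal* if it also minimizes $C_n$ among feasible policies, for every $n$.

Number the classes so that $\mu_1c_1\le\cdots\le\mu_Kc_K$. For $0\le k\le K$, let $g_k$ be the policy that serves the first nonempty class in the list

$$K,\ \ldots,\ k+1,\ 0,\ k,\ \ldots,\ 1 .$$

For $1\le j\le K$ and $q\in[0,1]$, the *randomized μc rule* $f_{j,q}$ tosses an independent coin in every slot. It follows $g_{j-1}$ with probability $q$, and $g_j$ otherwise. Nain and Ross [12, Theorem 3.1] proved that one of these rules is constrained optimal whenever a feasible policy exists.

Their proof quotes the unconstrained optimality of the μc rule [2], [4], and then finds a bias $q$ at which the constraint holds with equality. For this it must show that the average line length is continuous in $q$. That step uses positive recurrence, tightness, a theorem of Malyshev and Menshikov on the continuity of invariant measures, a dynamic programming comparison, and uniform integrability. It also uses finite second moments of the arrivals.

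Related Lagrangian arguments for constrained Markov decision chains appear in [3], [13]. Makowski and Shwartz [11] study the regularity of randomized rules through a Poisson equation. Side constraints can also be handled by time sharing [1], or by describing all achievable performance vectors [5], [10], [14]. These methods do not by themselves show that a coin tossed in every slot is optimal. For the two-class M/G/1 queue, the corresponding step in [6] again appeals to continuity.

The proof below does not try to meet the constraint with equality. We show that the feasible biases form a closed set, and that the biases whose cost is at most the optimal cost also form a closed set. By the μc rule, every bias outside the first set lies in the second. Both sets are nonempty and $[0,1]$ is connected, so they meet.

The two queueing ingredients are classical: the monotone coupling of Loynes [9], and the workload comparison behind the conservation laws of [5], [8], [14]. Our contribution is the observation that they suffice. We prove both, and the only limit theorems used are the strong law of large numbers and dominated convergence.

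Section II treats the long-run behavior of the randomized rules, and Section III proves the theorem. Section IV, which is not needed for that proof, recovers continuity and the equation for the bias when the arrivals have finite variances.

## II. LONG-RUN BEHAVIOR

Draw every customer's service requirement in advance, without revealing it to the policy, and serve each class in order of arrival. Let $W_k(t)$ be the unfinished class-$k$ work at the start of slot $t$, and let $a_k(t)$ be the class-$k$ work arriving during that slot. The vectors $a(t)$ are i.i.d. Writing $|w|$ for the sum of the coordinates of $w$, we have $E|a(t)|=\rho$. All systems compared below receive the same sequence $a(t)$.

Once the arrivals and the policy's random draws are fixed, an observed history imposes one condition on each customer's requirement. The requirement equals the service received if the customer has left, and exceeds it otherwise. Given the history, the residual requirements of the customers present are therefore independent and geometric with their original parameters. Hence the construction reproduces the model of Section I, and for every policy $u$,

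$$\mu_kE_{u,n}[W_k(t)]=E_{u,n}[N_k(t)]\le n_k+(t-1)\lambda_k<\infty.\tag{2.1}$$

For a set $G$ of classes, put $W_G:=\sum_{k\in G}W_k$ and $a_G:=\sum_{k\in G}a_k$. At most one unit of work is done in a slot, so

$$W_G(t+1)\ge\big(W_G(t)-1\big)^++a_G(t).\tag{2.2}$$

Equality holds if the policy serves a customer from $G$ whenever one is present.

**Theorem 2.1.** *Fix $j\in\{1,\ldots,K\}$ and weights $h=(h_0,\ldots,h_K)\ge0$. There are polynomials $p_1,p_2,\ldots$ such that, for every $q\in[0,1]$ and every initial state $n$,*

$$\lim_tE_{f_{j,q},n}[h\cdot N(t)]=\sup_tp_t(q)\in[0,\infty].\tag{2.3}$$

**Proof.** Under $f_{j,q}$,

$$W_k(t+1)=\Big(W_k(t)-\mathbf 1\big(W_i(t)=0\text{ for all }i\text{ listed before }k\big)\Big)^++a_k(t),$$

where the list is the one chosen by the $t$-th toss. The right side is nondecreasing in every coordinate of $W(t)$. Thus, if two systems have the same input and the same tosses, a coordinatewise inequality between their workloads persists.

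Let $W^0(t)$ be the workload of the system that is empty at time 1. Define, using (2.1),

$$p_t(q):=E_{f_{j,q},0}[h\cdot N(t)]=\sum_k\mu_kh_kE[W^0_k(t)].$$

Conditioning on the first $t-1$ tosses shows that $p_t$ is a polynomial.

Start another system empty at time 2. It lies below $W^0$ at time 2, and hence at time $t+1$, when its workload has the law of $W^0(t)$. So $W^0(t)$ is stochastically nondecreasing in $t$. In particular $p_t(q)\le p_{t+1}(q)$, which proves (2.3) for $n=0$.

Now let $W(t)$ be the workload of the system started from $n$, with the same tosses. Then $W(t)\ge W^0(t)$. Both totals $|W(t)|$ and $|W^0(t)|$ satisfy (2.2) with equality, so their difference never increases. Therefore

$$0\le W_k(t)-W_k^0(t)\le|W(1)|,$$

and the bound is integrable. On the event that $W$ never visits $0$,

$$0\le|W(t+1)|=|W(1)|+\sum_{s=1}^t\big(|a(s)|-1\big)\qquad\text{for all }t .$$

Since $\rho<1$, the strong law shows that this event has probability zero. When $W$ visits $0$, so does $W^0$, and they agree from then on. Dominated convergence gives $E[W_k(t)-W^0_k(t)]\to0$, and (2.3) follows from (2.1). ∎

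Apply the theorem with $h=(0,c_1,\ldots,c_K)$ and with $h=(1,0,\ldots,0)$. For $f=f_{j,q}$, the averages $C_n^t(f)$ and $V_n^t(f)$ converge in $[0,\infty]$ to limits $C(f)$ and $V(f)$ that do not depend on $n$. This includes the static rules, because $f_{j,0}=g_j$ and $f_{j,1}=g_{j-1}$. Moreover, for every $b\le\infty$,

$$\{q:C(f_{j,q})\le b\}\quad\text{and}\quad\{q:V(f_{j,q})\le b\}\quad\text{are closed in }[0,1],\tag{2.4}$$

since each has the form $\bigcap_t\{q:p_t(q)\le b\}$.

## III. THE OPTIMAL POLICY

We first prove the classical μc rule, at each fixed time.

**Lemma 3.1.** *Let $h\ge0$, and call $\mu_kh_k$ the index of class $k$. Suppose that, whenever the system is nonempty, the policy $f$ serves a customer of largest index among those present. Then for every policy $u$ and all $n$ and $t$,*

$$E_{f,n}[h\cdot N(t)]\le E_{u,n}[h\cdot N(t)].$$

**Proof.** Run $f$ and $u$ from the same initial workload. For $x>0$, let $G(x):=\{k:\mu_kh_k>x\}$. Under $f$, (2.2) is an equality for $G=G(x)$. By induction on $t$, the workload $W_{G(x)}(t)$ is no larger under $f$ than under $u$. The same is then true of

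$$\int_0^\infty W_{G(x)}(t)\,dx=\sum_k\mu_kh_kW_k(t).$$

Take expectations and use (2.1). ∎

**Theorem 3.1** (Nain and Ross). *Assume that the arrival vectors are i.i.d. with finite means, and that $\rho<1$.*

*i) If $\alpha<V(g_K)$, no policy is feasible.*

*ii) If $V(g_K)\le\alpha<V(g_0)$, let*

$$j:=\min\{i:V(g_i)\le\alpha\}.\tag{3.1}$$

*Then there is a largest $q^*\in[0,1]$ with $V(f_{j,q^*})\le\alpha$, and $f_{j,q^*}$ is constrained optimal.*

*iii) If $V(g_0)\le\alpha$, then $g_0$ is constrained optimal.*

**Proof.** Lemma 3.1 with $h=(1,0,\ldots,0)$ gives $V(g_K)\le V_n(u)$ for all $u$ and $n$, which proves i). With $h=(0,c_1,\ldots,c_K)$ it gives $C(g_0)\le C_n(u)$, which proves iii).

In case ii) we have $j\ge1$. Write $f_q:=f_{j,q}$, and let $C^*$ be the infimum of $C_n(u)$ over all pairs $(u,n)$ with $V_n(u)\le\alpha$. We claim that

$$V(f_q)>\alpha\quad\Longrightarrow\quad C(f_q)\le C^*.\tag{3.2}$$

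As in [12], take the multiplier $\gamma:=\mu_jc_j/\mu_0$. For $h=(\gamma,c_1,\ldots,c_K)$, classes $0$ and $j$ have the same index, so both $g_{j-1}$ and $g_j$ list the classes by nonincreasing index. Lemma 3.1 therefore applies to $f_q$ and yields

$$C_n^t(f_q)+\gamma V_n^t(f_q)\le C_n^t(u)+\gamma V_n^t(u)\tag{3.3}$$

for all $u$, $n$ and $t$. Every term is finite by (2.1). Suppose that $V_n(u)\le\alpha<V(f_q)$. Since $V_n^t(f_q)\to V(f_q)$, we have $V_n^t(u)<V_n^t(f_q)$ for all large $t$. For those $t$, (3.3) gives $C_n^t(f_q)\le C_n^t(u)$. Hence $C(f_q)\le C_n(u)$, which proves (3.2).

By (2.4), the sets

$$F:=\{q:V(f_q)\le\alpha\},\qquad H:=\{q:C(f_q)\le C^*\}$$

are closed. By (3.1), $0\in F$ and $1\notin F$, so $F$ has a largest element $q^*<1$. By (3.2), $H$ contains $(q^*,1]$. Being closed, it also contains $q^*$. Thus $f_{q^*}$ is feasible and costs at most $C^*$ from every initial state, so it is constrained optimal. ∎

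**Remark 3.1.** The statement in [12] lists the value $\alpha=V(g_0)$ under both ii) and iii). At that value (3.1) gives $j=0$, so $g_{j-1}$ is undefined and the assertion is that of iii).

**Remark 3.2.** The proof does not need the long-run averages to be finite, and so uses no second moments. If $C^*=\infty$, every feasible policy is optimal. Theorem 4.1 excludes this case for a feasible problem with finite arrival variances.

## IV. THE BIAS FACTOR

The numerical procedure of [12] finds the bias by solving $V(f_{j,q})=\alpha$. The coupling of Section II also justifies this equation, and gives the continuity theorem [12, Theorem 2.2].

**Theorem 4.1.** *Assume in addition that $E[A_k(1)^2]<\infty$ for all $k$. For each $j\in\{1,\ldots,K\}$, the functions $C(f_{j,q})$ and $V(f_{j,q})$ are finite and continuous in $q\in[0,1]$. In case ii) of Theorem 3.1, with $j$ given by (3.1), the bias $q^*$ solves*

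$$V(f_{j,q})=\alpha,\tag{4.1}$$

*and every solution of (4.1) gives a constrained optimal policy.*

**Proof.** The total workload $|W^0(t)|$ satisfies (2.2) with equality, so it does not depend on $q$. We bound its mean by Kingman's method [7]. Put $Y(t):=(|W^0(t)|-1)^+$ and $\xi(t):=|a(t)|-1$, so that $Y(t+1)=(Y(t)+\xi(t))^+$. The variable $\xi(t)$ is independent of $Y(t)$, and has mean $\rho-1$ and a finite second moment. Since $Y(t)$ is stochastically nondecreasing,

$$E[Y(t)^2]\le E[Y(t+1)^2]\le E[Y(t)^2]-2(1-\rho)E[Y(t)]+E[\xi(1)^2].$$

All terms are finite, so $E[Y(t)]\le E[\xi(1)^2]/(2(1-\rho))$. Thus $M:=\lim_tE|W^0(t)|$ is finite.

Let $\ell_k(q):=\lim_tE[W_k^0(t)]$. The differences $\ell_k(q)-E[W^0_k(t)]$ are nonnegative. Their sum over $k$ is $M-E|W^0(t)|$, which tends to zero and does not depend on $q$. Each $\ell_k$ is therefore a uniform limit of polynomials. It follows that

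$$V(f_{j,q})=\mu_0\ell_0(q)\qquad\text{and}\qquad C(f_{j,q})=\sum_{k=1}^K\mu_kc_k\ell_k(q)$$

are finite and continuous.

In case ii), $V(f_{j,q})$ is at most $\alpha$ at $q^*$ and exceeds $\alpha$ on $(q^*,1]$, so $q^*$ solves (4.1). Finally, let $q$ be any solution and let $u$ be feasible. Letting $t\to\infty$ in (3.3) gives $C(f_{j,q})+\gamma\alpha\le C_n(u)+\gamma\alpha$ for every $n$. Hence $f_{j,q}$ is constrained optimal. ∎
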